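# Thresholds on switching signals for input-to-state stability of switched systems with given Lyapunov constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns input-to-state stability (ISS) of continuous-time switched nonlinear systems without state jumps. The finitely many subsystems need not be ISS, but they admit Lyapunov-like functions with given exponential rates and given linear comparison factors. To every class of switching signals we attach an exponent, computed from the weak limits of the time shifts of its members. If the exponent is negative, every family with the given constants is uniformly ISS over the class. If it is positive, some such family is not. Here the vector fields need only be continuous, and the Lyapunov-like functions continuously differentiable away from the origin. A second exponent plays the same role for locally Lipschitz vector fields with Lyapunov-like functions of quadratic order near the origin. The value zero is left undecided in both cases. The resulting criterion certifies ISS for signals along which the usual multiple Lyapunov function bound is unbounded.

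## 1. Introduction

A *switched system* is specified by a family of systems together with a *switching signal*, which says which member of the family governs the state at each time. Stability under constrained switching is commonly studied through two sets of constants. The rate $\lambda_i$ measures the decay of a Lyapunov-like function along subsystem $i$, and the factor $\mu_{ij}$ bounds its increase at a switch from $i$ to $j$. In this article we ask for which switching signals these constants guarantee input-to-state stability (ISS).

*Average dwell time* switching [5] was shown to give ISS in [15], and unstable subsystems were admitted in [13]. Kundu, Chatterjee and Liberzon [9, Theorem 3.1] replaced the affine bounds on activation times and switch counts by nonlinear bounds together with a summability condition. Mancilla-Aguilar and Haimovich [12, Theorem 3.1] reduced ISS to uniform asymptotic stability of a scalar impulsive comparison system. For the constants considered here, theirs is the most general ISS criterion known to us. Nonlinear rates and state jumps, which we do not treat, are studied in [1, 10, 12]. Without inputs, an asymptotic condition gives non-uniform stability [8], and converse Lyapunov theorems for average dwell time are available [4].

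All these sufficient conditions charge for every switch. When the state may jump this is unavoidable, since the comparison system is then itself a counterexample [3]. A continuous state, however, barely moves during a short burst of switches. We exploit this by passing to weak limits of shifted signals. Limiting equations are a classical tool for uniform stability [2]. Weak limits of switching signals were used in [7, 11] to prove convergence once stability is known, typically from weak Lyapunov functions. In our setting stability and boundedness must also be derived from the limits. Our contributions are as follows.

- For an arbitrary class of switching signals we define an exponent $\Lambda$. If $\Lambda<0$, every family with the given constants is ISS, uniformly over the class and the initial time. If $\Lambda>0$, we construct a family that is not uniformly ISS. These families need not be smooth at the origin.
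- We prove the same two statements, with an exponent $\Lambda_0\le\Lambda$, for locally Lipschitz families whose Lyapunov-like functions are of quadratic order near the origin. The cases $\Lambda=0$ and $\Lambda_0=0$ are not decided.
- We show that $\Lambda<0$ follows from the hypotheses of [9, Theorem 3.1], in the form used in its proof, and from those of [12, Theorem 3.1] applied with these constants. Neither implication can be reversed.
- Suppose that the product of the $\mu_{ij}$ around every cycle exceeds one. Then those earlier hypotheses force an average dwell time. In contrast, we give an example with $\Lambda<0$ in which the number of switches exceeds any prescribed function along a sequence of times. We also show that the constants never guarantee ISS if the mean switching frequency tends to infinity.

We set up the problem in §2 and state the main results in §3. An example is given in §4, and earlier results are compared with ours in §5. We conclude in §6, and collect all proofs in §7.

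**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_I$ for the essential supremum norm on an interval $I$, and $|A|$ for the Lebesgue measure of a set $A$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The simplex $\Delta\subset\mathbb R^N$ is the convex hull of the unit vectors $e_1,\dots,e_N$.

## 2. Preliminaries

Let $\mathcal P=\{1,\dots,N\}$ with $N\ge2$. Let $E(\mathcal P)$ be a set of pairs $(i,j)$ with $i\ne j$, the *admissible switches*. The set $\mathcal S$ consists of the right-continuous, piecewise constant maps $\sigma:[0,+\infty[\to\mathcal P$ that make only admissible switches, finitely many on each bounded interval. We study

$$\dot x(t)=f_{\sigma(t)}\bigl(x(t),v(t)\bigr),\tag{2.1}$$

where each $f_i:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ is continuous and $f_i(0,0)=0$. Inputs $v$ are measurable and locally essentially bounded. Solutions are understood in the sense of Carathéodory and need not be unique.

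**Definition 2.1.** System (2.1) is *uniformly ISS over* $\mathcal S'\subset\mathcal S$ if there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ such that, with $t_0=0$,

$$\|x(t)\|\le\beta(\|x(t_0)\|,t-t_0)+\chi(\|v\|_{[t_0,t]})\tag{2.2}$$

for all $\sigma\in\mathcal S'$, all inputs, all $t\ge t_0$ and all solutions on $[t_0,t]$. The property is *uniform in the initial time* if the same $\beta$ and $\chi$ work for all $t_0\ge0$.

The first notion is equivalent to [9, Definition 2.1]. It excludes finite escape times.

### 2.1. Properties of the family of systems

We fix constants $\lambda_i\in\mathbb R$ for $i\in\mathcal P$, and $\mu_{ij}\ge1$ for $(i,j)\in E(\mathcal P)$.

**Assumption 2.2.** There are $\underline\alpha,\overline\alpha,\gamma\in\mathcal K_\infty$ and functions $V_i:\mathbb R^d\to[0,+\infty[$, of class $C^1$ on $\mathbb R^d\setminus\{0\}$, such that

$$\begin{aligned}
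&\underline\alpha(\|\xi\|)\le V_i(\xi)\le\overline\alpha(\|\xi\|)&&\text{for all }i,\ \xi,\\
&\langle\nabla V_i(\xi),f_i(\xi,\eta)\rangle\le-\lambda_iV_i(\xi)+\gamma(\|\eta\|)&&\text{for all }i,\ \xi\ne0,\ \eta,\\
&V_j(\xi)\le\mu_{ij}V_i(\xi)&&\text{for all }(i,j)\in E(\mathcal P),\ \xi.
\end{aligned}$$

The next assumption is used only where it is mentioned.

**Assumption 2.3.** The $f_i$ are locally Lipschitz. For some $K\ge1$ and all $\xi\neq0$ near the origin, the functions in Assumption 2.2 satisfy
$$K^{-1}\|\xi\|^2\le V_i(\xi)\le K\|\xi\|^2,\qquad\|\nabla V_i(\xi)\|\le K\|\xi\|.$$

**Remark 2.4.** Requiring $\mu_{ij}\ge1$ loses no generality. Suppose that Assumption 2.2 holds with positive factors. Their product around any cycle is then at least one. Let $c_j$ be the least product along a path ending at $j$, the empty path included. Replacing $V_j$ by $V_j/c_j$ turns $\mu_{ij}$ into $c_i\mu_{ij}/c_j\ge1$. This is the reweighting of [6].

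Let $w_{ij}\in[0,+\infty]$ be the least sum of the weights $\ln\mu$ along a path of admissible switches from $i$ to $j$. We put $w_{ii}=0$, and $w_{ij}=+\infty$ if there is no path. These numbers obey the triangle inequality, and $V_j\le e^{w_{ij}}V_i$ whenever $w_{ij}$ is finite.

We write $i\sim j$ if $w_{ij}=w_{ji}=0$. This is an equivalence relation, and $i\sim j$ implies $V_i=V_j$. Let $W$ be the largest finite $w_{ij}$, and let $\bar\lambda:=1+\max_i|\lambda_i|$.

### 2.2. Properties of the switching signal

Let $\mathrm N_\sigma(s,t)$ be the number of switches of $\sigma$ on $]s,t]$, and $\mathrm N_{ij}(s,t)$ the number of those that go from $i$ to $j$. Without inputs, the usual analysis bounds the growth of $V_\sigma(x)$ on $[s,t]$ by the factor $\exp\Phi_\sigma(s,t)$, where

$$\Phi_\sigma(s,t):=\sum_{(i,j)\in E(\mathcal P)}(\ln\mu_{ij})\,\mathrm N_{ij}(s,t)-\int_s^t\lambda_{\sigma(r)}\,dr.$$

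As we show in §5, the ISS criteria of [9, 12, 13, 15] all entail that, for some $c\ge0$ and $\varepsilon>0$,

$$\Phi_\sigma(s,t)\le c-\varepsilon(t-s)\quad\text{for all }0\le s\le t.\tag{2.3}$$

Fix a nonempty class $\mathcal S'\subset\mathcal S$.

**Definition 2.5.** A measurable map $\omega:I\to\Delta$ on an interval $I$ is a *limit signal* of $\mathcal S'$ if there are $\sigma_n\in\mathcal S'$ and $s_n\ge0$ such that

$$\int_s^te_{\sigma_n(s_n+r)}\,dr\longrightarrow\int_s^t\omega(r)\,dr\quad\text{for all }[s,t]\subset I,$$

the left side being defined for large $n$. We then write $\sigma_n(s_n+\cdot)\rightharpoonup\omega$. The sets of limit signals on $[0,+\infty[$ and on $]-\infty,0]$ are denoted by $\Omega^+$ and $\Omega^-$.

This is weak-* convergence in $L^\infty$ on compact intervals, so every sequence of shifts has a convergent subsequence. Each $\sigma\in\mathcal S'$, identified with $e_\sigma$, belongs to $\Omega^+$.

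A word $(i_0,\dots,i_q)$ over $\mathcal P$ *occurs* in $\omega$ on $]s,t[$ if there are compact intervals $I_0,\dots,I_q\subset\,]s,t[$, ordered from left to right and with disjoint interiors, such that $\int_{I_k}\omega_{i_k}>0$ for every $k$. The *cost* of the word is $\sum_{k=1}^qw_{i_{k-1}i_k}$. Let $J_\omega(s,t)\in[0,+\infty]$ be the supremum of the costs of the words that occur on $]s,t[$, and put

$$\lambda_\omega:=\sum_i\lambda_i\omega_i,\qquad A_\omega(s,t):=J_\omega(s,t)-\int_s^t\lambda_\omega(r)\,dr.$$

We call $\omega\in\Omega^+$ *Zeno* if there is $T>0$ such that $J_\omega(s,T)=+\infty$ for all $s\in[0,T[$.

**Definition 2.6.** The first exponent of $\mathcal S'$ is

$$\Lambda:=\max\Bigl\{\sup_{\omega\in\Omega^+}\liminf_{t\to+\infty}\frac{A_\omega(0,t)}t,\ \ \sup_{\omega\in\Omega^-}\liminf_{t\to+\infty}\frac{A_\omega(-t,0)}t\Bigr\}.$$

The second is $\Lambda_0:=+\infty$ if some $\omega\in\Omega^+$ is Zeno, and otherwise

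$$\Lambda_0:=\sup_{\omega\in\Omega^+}\ \inf_{s\ge0}\ \liminf_{t\to+\infty}\frac{A_\omega(s,t)}t.$$

Both depend only on $\mathcal S'$ and the constants, and $-\bar\lambda\le\Lambda_0\le\Lambda\le+\infty$.

## 3. Main Results

**Theorem 3.1.** *Let $\mathcal S'\subset\mathcal S$ be nonempty.*

1. *If $\Lambda<0$, then for every family satisfying Assumption 2.2, system (2.1) is uniformly ISS over $\mathcal S'$, uniformly in the initial time.*
2. *If $\Lambda>0$, then there is a family satisfying Assumption 2.2, with $d=N$ and $m=1$, for which (2.1) is not uniformly ISS over $\mathcal S'$.*

**Theorem 3.2.** *Let $\mathcal S'\subset\mathcal S$ be nonempty.*

1. *If $\Lambda_0<0$, then for every family satisfying Assumptions 2.2 and 2.3, system (2.1) is uniformly ISS over $\mathcal S'$, uniformly in the initial time.*
2. *If $\Lambda_0>0$, then there is a family satisfying Assumptions 2.2 and 2.3, with $d=N$ and $m=1$, for which (2.1) is not uniformly ISS over $\mathcal S'$.*

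The proofs are in §7.

**Remark 3.3.** Lowering every $\lambda_i$ by $\varepsilon$ raises both exponents by $\varepsilon$. Hence $\Lambda<0$ *if and only if*, for some $\varepsilon>0$, every family satisfying Assumption 2.2 with the rates $\lambda_i-\varepsilon$ is uniformly ISS over $\mathcal S'$. The same holds for $\Lambda_0$ when Assumption 2.3 is added. For these two classes of families, the theorems therefore contain every criterion that uses only the constants and the signals and that survives a small decrease of the rates.

**Remark 3.4.** Unlike (2.3), the condition $\Lambda<0$ involves no common offset $c$ and only lower limits. Each limit signal has to show decay along just one sequence of times, which may depend on that signal. Uniformity comes from compactness. The price is that $\beta$ and $\chi$ are not explicit and depend on the vector fields.

**Remark 3.5.** The theorems say nothing when the relevant exponent is zero. The smoothness assumed in [9], namely locally Lipschitz $f_i$ and $V_i\in C^1(\mathbb R^d)$, lies between our two settings. For that intermediate class, $\Lambda<0$ is sufficient and $\Lambda_0\le0$ is necessary. We do not determine its threshold when $\Lambda_0<\Lambda$.

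The following test does not require computing limit signals.

**Proposition 3.6.** *Fix $c\ge0$, $\varepsilon>0$, times $T_k\to+\infty$, and a function $\delta$ with $\delta(t)\to0$ as $t\to+\infty$. Suppose that for every $\sigma\in\mathcal S'$:*

- *$\Phi_\sigma(0,T_k)\le-\varepsilon T_k$ for all $k$;*
- *there is $\tilde\sigma\in\mathcal S$ satisfying (2.3) such that $|\{r\in[t,t+1]:\sigma(r)\ne\tilde\sigma(r)\}|\le\delta(t)$ for all $t\ge0$.*

*Then $\Lambda\le-\varepsilon$.*

## 4. Numerical Example

Let $\mathcal P=\{1,2\}$, with both switches admissible, and

$$f_1(x,v)=-x+(1+\|x\|^2)\begin{pmatrix}4x_2\\-x_1\end{pmatrix}+\begin{pmatrix}v\\0\end{pmatrix},\qquad f_2(x,v)=x+(1+\|x\|^2)\begin{pmatrix}x_2\\-4x_1\end{pmatrix}+\begin{pmatrix}0\\v\end{pmatrix}.$$

Take $V_1=\frac12(x_1^2+4x_2^2)$ and $V_2=\frac12(4x_1^2+x_2^2)$. Their derivatives along $f_1$ and $f_2$, respectively, are $-2V_1+x_1v$ and $2V_2+x_2v$. Assumptions 2.2 and 2.3 thus hold with
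$$\lambda_1=1,\qquad\lambda_2=-3,\qquad\mu_{12}=\mu_{21}=4,\qquad\gamma(r)=r^2/2.$$

Let $\varphi:[0,+\infty[\to[0,+\infty[$ be arbitrary. Starting from $t_1=1$, choose integers $n_k\ge\max\{k,\varphi(t_k+1)\}$, and set $m_k=n_1+\dots+n_k$ and $t_{k+1}=t_k+2+km_k$. Given $\delta_k\in\,]0,1]$, cut $[t_k,t_k+\delta_k[$ into $2n_k$ equal parts. Let $\sigma$ take the values $2,1,\dots,2,1$ on these parts and the value $1$ elsewhere.

**Short bursts.** Let $\delta_k=1/k$ and $T_k=t_{k+1}-1$. Then $T_k\ge km_k\ge k^2$, so for large $k$

$$\Phi_\sigma(0,T_k)\le-T_k+4k+2m_k\ln4\le-T_k/2.$$

Proposition 3.6 with $\tilde\sigma\equiv1$ gives $\Lambda<0$ for $\mathcal S'=\{\sigma\}$. The system above is therefore ISS, as is every family satisfying Assumption 2.2 with these constants.

Yet $\mathrm N_\sigma(0,t_k+1)>\varphi(t_k+1)$ for all $k$. For $\varphi(t)=e^t$ we get $\limsup_{t\to+\infty}\Phi_\sigma(0,t)/t=+\infty$. This violates (2.3). It also violates the condition $\limsup_{t\to+\infty}\Phi_\sigma(0,t)/t<0$ of [8, Theorem 5] for stability without inputs.

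**Bursts of fixed length.** Let $\delta_k=1$, which leaves the number of switches in each burst unchanged. Then $\sigma(t_k+\cdot)\rightharpoonup\omega$ with $\omega=(\frac12,\frac12)$ on $[0,1]$. This limit is Zeno. By Theorem 3.2, some family with the same constants is not ISS under $\sigma$.

**The two exponents can have opposite signs.** Let $\mathcal S'=\{\sigma_n:n\ge1\}$, where $\sigma_n=2$ on $\bigcup_{k=1}^n[n-k,\,n-k+\frac1{k+1}[$ and $\sigma_n=1$ elsewhere. The number of switches per unit time is bounded, so no limit signal is Zeno. Every $\omega\in\Omega^+$ equals $e_1$ from some time on, so $\Lambda_0=-1$. On the other hand, $\sigma_n(n+\cdot)$ converges to some $\omega\in\Omega^-$ with $A_\omega(-t,0)/t\to2\ln4-1>0$. Hence $\Lambda>0$, and Assumption 2.3 cannot be dropped from Theorem 3.2(1).

## 5. Discussion

Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the switching instants of $\sigma$. In [9, Theorem 3.1], the bounds on activation times and switch counts combine with condition (3.1) of that paper to give

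$$\Phi_\sigma(s,t)\le c-\rho(s,t-s)\quad\text{for all }0\le s\le t,\tag{5.1}$$

where $c\ge0$ and $\rho\ge0$. This step uses $\mu_{ij}\ge1$. The remaining hypothesis is the summability condition

$$\sum_{i=0}^{\mathrm N_\sigma(0,t)}\exp\bigl(-\rho(\tau_i,t-\tau_i)\bigr)\le c_2.\tag{5.2}$$

It is stated in [9] for the limit as $t\to+\infty$, while the gain obtained there involves the supremum over $t$. We read it as a bound for all $t$. For a single signal this is no restriction, since a finite limit gives a finite supremum.

**Proposition 5.1.**

1. *If all $\sigma\in\mathcal S'$ satisfy (2.3) with the same $c$ and $\varepsilon$, then $\Lambda\le-\varepsilon$.*
2. *Let every $\lambda_i$ be nonzero, as in [9]. If all $\sigma\in\mathcal S'$ satisfy (5.1) and (5.2) with the same $c$ and $c_2$, then they satisfy (2.3) with common constants.*

Thus Theorem 3.1 contains [9, Theorem 3.1], and by §4 the inclusion is strict.

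**Remark 5.2.** Apply [12, Theorem 3.1] to $V_{\sigma(t)}$ with the bounds of Assumption 2.2. Its hypothesis then requires $\exp\Phi_\sigma(s,t)\le\beta(1,t-s)$ for some $\beta\in\mathcal{KL}$. Since $\Phi_\sigma$ is additive over adjacent intervals, this implies (2.3). The affine bounds of [13, 15] give (2.3) by substitution. Proposition 5.1(1) therefore covers these ISS criteria as well.

The next result limits how far any criterion based on the constants can depart from average dwell time.

**Proposition 5.3.** *Suppose that the product of the $\mu_{ij}$ around every cycle of admissible switches exceeds one.*

1. *If $\sigma$ satisfies (2.3) or (5.1), then there are $\mathrm N_0,\tau_a>0$ with $\mathrm N_\sigma(s,t)\le\mathrm N_0+(t-s)/\tau_a$ for all $0\le s\le t$.*
2. *If $\mathrm N_\sigma(0,t)/t\to+\infty$, then some family satisfying Assumptions 2.2 and 2.3 is not ISS under $\sigma$.*

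## 6. Concluding remarks

For two regularity classes of families, we determined which classes of switching signals are made uniformly ISS by given rates and comparison factors, except when the relevant exponent vanishes. The answer depends on the limit signals, and so on the duration of bursts as well as on the number of switches in them. The critical case and the intermediate class of Remark 3.5 are not settled here.

## 7. Proofs

### 7.1. Limit signals

We use two simple facts throughout. First, $J_\omega(s,t)$ increases with the interval, and it is the supremum of $J_\omega(s',t')$ over $s<s'<t'<t$. Second, the restriction of a limit signal to a bounded interval $]s,t[$ is a translate of an initial segment of a member of $\Omega^+$. To see this, use the shifts $\max\{s_n+s,0\}$, which differ from $s_n+s$ by $o(1)$, and pass to a subsequence.

**Lemma 7.1.** *Let $\sigma_n(s_n+\cdot)\rightharpoonup\omega$ on $I$, and let $s<t$ be points of $I$.*

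1. *If $t_n\to t$, then $A_\omega(s,t)\le\liminf_n\Phi_{\sigma_n}(s_n+s,s_n+t_n)$.*
2. *If $(i,j)$ occurs in $\omega$, then $w_{ij}\le W$. Moreover $J_\omega(s,t)\le J_\omega(s,r)+J_\omega(r,t)+W$ for $s<r<t$.*
3. *If $J_\omega(s,t)<+\infty$, there are times $s=r_0<\dots<r_q=t$ and a word $(i_1,\dots,i_q)$ occurring on $]s,t[$ such that $\omega_j=0$ a.e. on $]r_{k-1},r_k[$ whenever $j\not\sim i_k$.*

*Proof.* Take a word that occurs on $]s,t[$. For large $n$, the signal $\sigma_n$ visits its letters in order during $]s_n+s,s_n+t_n[$. The cost of the word is thus finite, and at most the sum of $\ln\mu$ over the switches of $\sigma_n$ in that interval. The integrals of the rates converge. This proves (1) and the first claim of (2).

Suppose that $r$ is interior to one of the intervals $I_k$ of an occurring word. Replace $I_k$ by a part to the left or to the right of $r$ on which $\omega_{i_k}$ has positive integral. The word now splits into words occurring on $]s,r[$ and $]r,t[$, joined by at most one pair. This proves the rest of (2).

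For (3), say that a mode is *present* on an interval if its component of $\omega$ has positive integral there. If $i$ and $j$ are present on a compact interval, then $(i,j)$ or $(j,i)$ occurs within it: cut the interval where the integral of $\omega_i$ is halved.

Call $r\in\,]s,t[$ *singular* if two inequivalent modes are present on each of its neighborhoods. Given $M$ singular points, choose disjoint compact neighborhoods of them in $]s,t[$. Some pair $(i,j)$ with $i\not\sim j$ occurs within at least $M/N^2$ of these. Concatenating the pairs gives
$$J_\omega(s,t)\ge(M/N^2-1)(w_{ij}+w_{ji})\quad\text{if }M>N^2.$$
Hence there are finitely many singular points. Take them as $r_1,\dots,r_{q-1}$.

Near any other point, the modes present lie in exactly one equivalence class. This class is locally constant, hence constant on $]r_{k-1},r_k[$. Let $i_k$ be any mode present on that interval. ∎

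### 7.2. Sufficiency

Fix a family satisfying Assumption 2.2. For Theorem 3.1(1) choose $\varepsilon>0$ with $\Lambda+\varepsilon<0$, and for Theorem 3.2(1) choose it with $\Lambda_0+\varepsilon<0$. In both cases no member of $\Omega^+$ is Zeno, and

$$\text{every }\omega\in\Omega^+\text{ has an }s\ge0\text{ with }\liminf_{t\to+\infty}\bigl(A_\omega(s,t)+\varepsilon(t-s)\bigr)=-\infty.\tag{7.1}$$

Following the standard reduction of [14], we first consider inputs dominated by the state. Define $\nu\in\mathcal K_\infty$ by $\nu(r):=\min\{r,\gamma^{-1}(\varepsilon\underline\alpha(r))\}$. An *arc* is a solution of (2.1) on a compact interval, for some $\sigma\in\mathcal S'$, along which $x\ne0$ everywhere and $\|v\|\le\nu(\|x\|)$ almost everywhere. Along an arc,

$$\frac d{dt}\ln V_i(x(t))\le\varepsilon-\lambda_{\sigma(t)}\quad\text{for a.e. }t\text{ with }\sigma(t)\sim i.\tag{7.2}$$

Arcs lying in a fixed bounded set have a common Lipschitz constant. For arcs lying in a fixed compact subset of $\mathbb R^d\setminus\{0\}$, so do the functions $\ln V_i(x(\cdot))$.

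**Lemma 7.2.** *Let $\sigma_n(s_n+\cdot)\rightharpoonup\omega$ on $[s,t]$. Let $x_n$ be arcs for $\sigma_n$, written in the shifted time and defined on $[s,t]$. If all the functions $y_{n,i}:=\ln V_i(x_n(\cdot))$ have a common Lipschitz constant $C$ on $[s,t]$, then*

$$\limsup_{n\to\infty}\Bigl(\min_iy_{n,i}(t)-\max_iy_{n,i}(s)\Bigr)\le A_\omega(s,t)+\varepsilon(t-s).$$

*Proof.* We may assume $J_\omega(s,t)<+\infty$. Take the partition of Lemma 7.1(3). Let $B_{n,k}$ be the set of $r\in[r_{k-1},r_k]$ with $\sigma_n(s_n+r)\not\sim i_k$. Weak convergence gives $|B_{n,k}|\to0$. By (7.2),

$$y_{n,i_k}(r_k)-y_{n,i_k}(r_{k-1})\le\int_{r_{k-1}}^{r_k}\bigl(\varepsilon-\lambda_{\sigma_n(s_n+r)}\bigr)dr+(C+\bar\lambda)|B_{n,k}|.$$

Also $y_{n,i_{k+1}}(r_k)\le y_{n,i_k}(r_k)+w_{i_ki_{k+1}}$ for $k<q$, and these weights sum to at most $J_\omega(s,t)$. Add the inequalities and let $n\to\infty$. ∎

**Lemma 7.3.** *For $0<r\le R$ there is $C(r,R)<+\infty$ with the following property. Every arc on an interval $[a,b]$ with $\|x(a)\|\le R$, and with $\|x\|\ge r$ throughout, satisfies $(b-a)+\|x(b)\|\le C(r,R)$.*

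*Proof.* Suppose not. After shifting time, there are such arcs $x_n$ on $[0,b_n]$ with $b_n+\|x_n(b_n)\|\to+\infty$. We may assume that their shifted signals converge to some $\omega\in\Omega^+$.

For an integer $k>R$ and large $n$, let $t_{n,k}$ be the first time $t$ with $t+\|x_n(t)\|=k$. Along a diagonal subsequence, $t_{n,k}\to t_k$ for every $k$. On $[0,t_{n,k+1}]$ the arcs lie in $\{r\le\|\xi\|\le k+1\}$, so they have a common Lipschitz constant there. Hence $t_k<t_{k+1}$ and $\|x_n(t_k)\|\to k-t_k$.

Let $T:=\sup_kt_k$. For $0\le s<T$, the number $R_s:=\limsup_n\|x_n(s)\|$ is finite. Lemma 7.2 gives

$$\limsup_n\underline\alpha(\|x_n(t)\|)\le\overline\alpha(R_s)\exp\bigl(A_\omega(s,t)+\varepsilon(t-s)\bigr)\quad\text{for }s<t<T.\tag{7.3}$$

If $T=+\infty$, the left side is at least $\underline\alpha(r)$ for all $t$, contrary to (7.1).

If $T<+\infty$, then $J_\omega(s,T)<+\infty$ for some $s<T$, because $\omega$ is not Zeno. For this $s$ the right side of (7.3) is bounded in $t$. At $t=t_k$ the left side equals $\underline\alpha(k-t_k)$, which tends to $+\infty$. This is again a contradiction. ∎

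**Lemma 7.4.** *For every $\varrho>0$ there is $\delta>0$ such that every arc starting in $\{\|\xi\|\le\delta\}$ stays in $\{\|\xi\|<\varrho\}$.*

*Proof.* Suppose that this fails for some $\varrho$, which we may take as small as we wish. Shortening the offending arcs, we obtain arcs $x_n$ on $[a_n,b_n]$ with

$$\|x_n(a_n)\|\to0,\qquad\|x_n(a_n)\|\le\|x_n(t)\|\le\varrho=\|x_n(b_n)\|\quad\text{on }[a_n,b_n].$$

*The setting of Theorem 3.1.* The arcs have a common Lipschitz constant. Pass to a subsequence along which $b_n-a_n\to\ell\in\,]0,+\infty]$. By the Arzelà–Ascoli theorem and weak compactness, we may also assume that on $]-\ell,0]$ the functions $x_n(b_n+\cdot)$ converge locally uniformly to some $z$, and $\sigma_n(b_n+\cdot)\rightharpoonup\omega$.

Let $T\le\ell$ be maximal such that $z\ne0$ on $]-T,0]$. Lemma 7.2 gives

$$\underline\alpha(\varrho)\le\overline\alpha(\|z(-t)\|)\exp\bigl(A_\omega(-t,0)+\varepsilon t\bigr)\quad\text{for }0<t<T.\tag{7.4}$$

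If $T=+\infty$, then $\omega\in\Omega^-$. Since $\|z\|\le\varrho$, inequality (7.4) contradicts $\Lambda+\varepsilon<0$.

If $T<+\infty$, then $z(-t)\to0$ as $t\uparrow T$. For $T<\ell$ this holds by maximality. For $T=\ell$ it follows from $x_n(a_n)\to0$ and the common Lipschitz constant. Since $\Lambda<+\infty$, every member of $\Omega^+$ has finite cost on bounded intervals, so $J_\omega(-T,0)<+\infty$. The right side of (7.4) therefore tends to zero, a contradiction.

*The setting of Theorem 3.2.* Take $\varrho$ so small that the bounds of Assumption 2.3 hold for $0<\|\xi\|\le\varrho$. There is $K'$ with $\|f_i(\xi,\eta)\|\le K'\|\xi\|$ whenever $\|\eta\|\le\|\xi\|\le\varrho$. Thus $\ln\|x_n\|$ has Lipschitz constant $K'$, and $\ln V_i(x_n)$ has Lipschitz constant $K^2K'$. In particular $b_n-a_n\to+\infty$.

Shift $a_n$ to $0$, and let the signals converge along a subsequence to $\omega\in\Omega^+$. For $0\le s<t$ and large $n$,
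$$\|x_n(t)\|\ge\|x_n(0)\|\ge e^{-K's}\|x_n(s)\|.$$
Lemma 7.2 now gives $A_\omega(s,t)+\varepsilon(t-s)\ge-2\ln K-2K's$ for all $t>s$, contrary to (7.1). ∎

*Proof of Theorems 3.1(1) and 3.2(1).* For $R>0$, let $B(R)$ be the supremum of $R$ and of the norms attained by arcs starting in $\{\|\xi\|\le R\}$. An arc ending outside this ball can be restarted at its last visit to the sphere of radius $R$. Hence $B(R)\le\max\{R,C(R,R)\}$ by Lemma 7.3. The function $B$ is nondecreasing, and $B(0+)=0$ by Lemma 7.4. So $B\le\zeta$ for some $\zeta\in\mathcal K_\infty$. Put $\chi:=\zeta\circ\nu^{-1}$.

Let $x$ be any solution on $[t_0,t]$ with $\sigma\in\mathcal S'$, and let $r_v:=\nu^{-1}(\|v\|_{[t_0,t]})$. We claim that

$$\|x(t)\|\le\max\{\zeta(\|x(s)\|),\zeta(r_v)\}\quad\text{for all }s\in[t_0,t].\tag{7.5}$$

Indeed, let $R>\max\{\|x(s)\|,r_v\}$. If $\|x(t)\|>R$, the part of $x$ after its last visit to the sphere of radius $R$ is an arc. So $\|x(t)\|\le\zeta(R)$ in any case, and we let $R$ decrease.

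Now let $\|x(t_0)\|\le R$, $0<r\le R$ and $t-t_0>C(r,R)$. If $\|x\|>\max\{r,r_v\}$ throughout, then $x$ is an arc that violates Lemma 7.3. So (7.5) gives

$$\|x(t)\|\le\max\{\zeta(r),\zeta(r_v)\}.\tag{7.6}$$

Let $\beta_0(R,T)$ be the supremum of $\max\{0,\|x(t)\|-\chi(\|v\|_{[t_0,t]})\}$ over all solutions as above with $\|x(t_0)\|\le R$ and $t-t_0\ge T$. It is nondecreasing in $R$ and nonincreasing in $T$. It is at most $\zeta(R)$ by (7.5), and it tends to zero as $T\to+\infty$ by (7.6). It is therefore majorized by the $\mathcal{KL}$ function

$$\beta(R,T):=Re^{-T}+\int_1^2\!\!\int_0^1\beta_0\bigl(uR,\max\{T-u',0\}\bigr)\,du'\,du.$$

This proves (2.2) for all $t_0\ge0$. ∎

### 7.3. The converse statements

We first extract from a positive exponent a sequence of levels. We then build a family whose solutions are forced to climb them.

A *ladder* consists of a limit signal $\omega\in\Omega^+\cup\Omega^-$, constants $\kappa\in\,]0,1[$ and $\ell>0$, times $t_k$ in the domain of $\omega$, and real numbers $H_k$, such that

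$$0<t_{k+1}-t_k\le\ell,\qquad H_{k+1}-H_k<G_k:=\kappa J_\omega(t_k,t_{k+1})-\int_{t_k}^{t_{k+1}}\lambda_\omega.\tag{7.7}$$

A *forward* ladder is indexed by $k\ge0$, with $H_k\to+\infty$. A *backward* ladder is indexed by $k\le0$, with $H_k\to-\infty$ as $k\to-\infty$.

**Lemma 7.5.** *If $\Lambda_0>0$, there is a forward ladder. If $\Lambda_0\le0<\Lambda$, there is a backward ladder.*

*Proof.* Given $c>0$, we can choose $\kappa$ close to $1$ and $\ell$ large so that
$$c':=(1-\kappa)\bar\lambda+(W+1)/\ell<\kappa c.$$
For $t_k=k\ell$ and integers $j<n$, Lemma 7.1(2) then gives

$$\sum_{k=j}^{n-1}(G_k-1)\ge\kappa A_\omega(j\ell,n\ell)-c'(n-j)\ell.\tag{7.8}$$

*Case 1: some $\omega\in\Omega^+$ is Zeno, at the time $T$.* Start from $t_0=\max\{T-1,0\}$. Since $J_\omega(t_k,T)=+\infty$, we can choose $t_{k+1}\in\,]t_k,T[$ with $J_\omega(t_k,t_{k+1})>2(1+\bar\lambda)$. With $\kappa=\frac12$, $\ell=1$ and $H_k=k$, this is a forward ladder.

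*Case 2: $\Lambda_0>0$ and no limit signal is Zeno.* There are $\omega\in\Omega^+$ and $c>0$ with $\liminf_tA_\omega(s,t)/t>c$ for every $s\ge0$. Take $\kappa$, $\ell$ and $t_k=k\ell$ as above, and set $H_{k+1}=H_k+G_k-1$ whenever $G_k$ is finite.

If $G_k$ is finite for all $k\ge j$, start at the index $j$ and renumber. Then $H_k\to+\infty$ by (7.8). Otherwise $G_k=+\infty$ for infinitely many $k$. At each such $k$ we are free to choose $H_{k+1}$. We take it so large that $H_n\ge n$ for all $n$ from $k+1$ up to and including the next such index. Again $H_k\to+\infty$.

*Case 3: $\Lambda_0\le0$, and $J_\omega(0,t)=+\infty$ for some $\omega\in\Omega^+$ and $t>0$.* By compactness and Lemma 7.1(2), some $T\in[0,t]$ has infinite cost on all its relative neighborhoods. Since $\omega$ is not Zeno, the same lemma gives $J_\omega(T,r)=+\infty$ for all $r>T$. Start from $t_0=T+1$. For $k=-1,-2,\dots$ choose $t_k\in\,]T,t_{k+1}[$ with $J_\omega(t_k,t_{k+1})>2(1+\bar\lambda)$. With $\kappa=\frac12$, $\ell=1$ and $H_k=k$, this is a backward ladder.

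*Case 4: $\Lambda_0\le0<\Lambda$, and all members of $\Omega^+$ have finite cost on bounded intervals.* The same is then true of $\Omega^-$. By Lemma 7.1(2), the first supremum in the definition of $\Lambda$ equals $\Lambda_0$. So there are $\omega\in\Omega^-$ and $c>0$ with $\liminf_tA_\omega(-t,0)/t>c$. Take $\kappa$ and $\ell$ as above, and let $t_k=k\ell$, $H_0=0$ and $H_k=H_{k+1}-(G_k-1)$. By (7.8), $H_k\to-\infty$ as $k\to-\infty$. ∎

Put $\hat w_{ij}:=\min\{w_{ij},W\}$. These numbers are finite and nonnegative, and they obey the triangle inequality. By Lemma 7.1(2), they give every occurring word the same cost as the $w_{ij}$ do. The next lemma shows that a fast low-pass filter of a limit signal recovers its cost.

**Lemma 7.6.** *Let $\omega$ be a limit signal on $[s,t]$, and let $G<J_\omega(s,t)$ be real. There is $S_*\ge0$ with the following property. If $S:[s,t]\to[S_*,+\infty[$ is continuous and $p:[s,t]\to\Delta$ solves $\dot p=S(\omega-p)$, then*

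$$\int_s^tS(r)\sum_{i,j}p_i(r)\,\hat w_{ij}\,\omega_j(r)\,dr\ge G.$$

*Proof.* Choose an occurring word $(i_0,\dots,i_q)$ of cost $G'>G$, with intervals $I_k$, and let $m_k:=\int_{I_k}\omega_{i_k}>0$.

Take independent Poisson processes $\Pi_j$ on $[s,t]$ with intensities $S\omega_j$. Let $Z$ be the $\mathcal P$-valued process that starts with law $p(s)$, independently of the $\Pi_j$, and moves to $j$ at each point of $\Pi_j$. Its law solves $\dot p=S(\omega-p)$, so it equals $p(r)$ at time $r$. Charge $\hat w_{ij}$ for each move from $i$ to $j$. The integral in the statement is the expected total charge.

With probability at least $\prod_k(1-e^{-S_*m_k})$, the process $\Pi_{i_k}$ has a point in the interior of $I_k$ for every $k$. On this event $Z$ visits $i_0,\dots,i_q$ in order, so the charge is at least $G'$ by the triangle inequality. Charges are nonnegative. The integral is thus at least $G'\prod_k(1-e^{-S_*m_k})$, which exceeds $G$ for large $S_*$. ∎

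*Proof of Theorems 3.1(2) and 3.2(2).* By Lemma 7.5, it suffices to construct a counterexample from any ladder, and to verify Assumption 2.3 when the ladder is forward.

*Step 1: the speed.* Let $S_k$ be given by Lemma 7.6 on $[t_k,t_{k+1}]$ for
$$G=\frac1\kappa\Bigl(H_{k+1}-H_k+\int_{t_k}^{t_{k+1}}\lambda_\omega\Bigr).$$
This is less than $J_\omega(t_k,t_{k+1})$ by (7.7). The intervals

$$Q_k:=\bigl[\min\{H_k,H_{k+1}\}-\bar\lambda\ell,\ \max\{H_k,H_{k+1}\}+\bar\lambda\ell\bigr]$$

form a locally finite family. So there is a smooth $L:\mathbb R\to[0,+\infty[$ with $L\ge S_k$ on $Q_k$ for every $k$. For a forward ladder the union of the $Q_k$ is bounded below, and we also require $L=0$ near $-\infty$.

*Step 2: functions and vector fields on the sphere.* Let $\mathbb S$ be the unit sphere of $\mathbb R^N$. By central projection, identify the hyperplane $\{p:\sum_ip_i=1\}$ with an open hemisphere of $\mathbb S$. Let $\bar p$ be the barycenter of $\Delta$. Let $U$ be the set of $p$ for which $\bar p+\kappa(p-\bar p)$ lies in the relative interior of $\Delta$. This is a bounded open neighborhood of $\Delta$ in the hyperplane.

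Take a smooth $\phi:\mathbb S\to[0,1]$ with compact support in $U$ and with $\phi=1$ near $\Delta$. On $U$ set

$$\pi(p):=\bar p+\kappa\phi(p)(p-\bar p),\qquad X_i(p):=\phi(p)(e_i-p),$$

and outside $U$ set $\pi=\bar p$ and $X_i=0$. Then $\pi:\mathbb S\to\Delta$ is smooth, and the $X_i$ are smooth vector fields on $\mathbb S$.

Define $g_i:=\sum_k\pi_k\hat w_{ki}$, in the spirit of the Fréchet–Kuratowski embedding of a metric space. The triangle inequality and $\hat w_{ii}=0$ give

$$0\le g_i\le W,\qquad g_j-g_i\le\hat w_{ij},\qquad X_ig_i=-\kappa\sum_kp_k\hat w_{ki}\ \text{ on }\Delta,\tag{7.9}$$

where $X_ig_i$ is the derivative of $g_i$ along $X_i$.

*Step 3: the family.* Write $\xi\ne0$ as $\xi=\psi(h)\theta$ with $h\in\mathbb R$ and $\theta\in\mathbb S$. Here $\psi:\mathbb R\to\,]0,+\infty[$ is an increasing smooth diffeomorphism, chosen below. Let $f_i(0,v)=0$, and for $\xi\ne0$ define $f_i$ by

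$$\dot\theta=L(h)X_i(\theta),\qquad\dot h=-\lambda_i-L(h)(X_ig_i)(\theta)+u(h,v),\qquad u(h,v):=\frac{2\bar\lambda v^2}{v^2+e^h}.$$

Let $V_i:=e^{h+g_i(\theta)}$ and $V_i(0)=0$. Along $f_i$,
$$\dot V_i=(-\lambda_i+u)V_i\le-\lambda_iV_i+2\bar\lambda e^Wv^2.$$
By (7.9), the other two conditions of Assumption 2.2 hold with $\underline\alpha=\exp\circ\,\psi^{-1}$ and $\overline\alpha=e^W\underline\alpha$. The $f_i$ and $V_i$ are smooth where $\xi\ne0$. It remains to choose $\psi$.

For a forward ladder take $\psi(h)=e^{h/2}$. Then $V_i=\|\xi\|^2e^{g_i(\xi/\|\xi\|)}$, and for small $\xi$

$$f_i(\xi,v)=\Bigl(-\frac{\lambda_i}2+\frac{\bar\lambda v^2}{v^2+\|\xi\|^2}\Bigr)\xi.$$

This expression is positively homogeneous of degree one in $(\xi,v)$ and smooth away from $(0,0)$, hence Lipschitz. So Assumption 2.3 holds.

For a backward ladder put $M(h):=1+\max_{[h,0]}L$ for $h\le0$. Choose a smooth $\psi'>0$ with $\psi'\le e^h/M(h)$ for $h\le0$ and $\psi'=1$ for $h\ge1$, and let $\psi(h):=\int_{-\infty}^h\psi'$. Since $M$ is nonincreasing, also $\psi\le e^h/M(h)$ for $h\le0$. For such $h$, and a constant $C$ independent of $v$,
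$$\|f_i(\xi,v)\|\le C(\psi+\psi')(1+L)\le2Ce^h.$$
Thus $f_i$ is continuous.

*Step 4: confinement.* Suppose that this family is uniformly ISS over $\mathcal S'$. Fix $h_-\in\mathbb R$, apply the constant input $v=e^{h_-/2}$, and start at time $0$ from $(h,\theta)=(h_-,\bar p)$.

On $\Delta$ we have $\dot p=L(h)(e_\sigma-p)$, so $\theta=p$ stays in $\Delta$. By (7.9), $\dot h\ge-\lambda_\sigma+u$, which is positive when $h\le h_-$. Hence $h\ge h_-$ at all times. By (2.2), for all $\sigma\in\mathcal S'$ and all times,

$$h\le h_+:=\psi^{-1}\bigl(\beta(\psi(h_-),0)+\chi(e^{h_-/2})\bigr).$$

Note that $h_+\to-\infty$ as $h_-\to-\infty$.

Let $\sigma_n(s_n+\cdot)\rightharpoonup\omega$, the signal of the ladder. The corresponding shifted solutions lie in the compact set $[h_-,h_+]\times\Delta$ and have a common Lipschitz constant. A subsequence converges locally uniformly on the domain of $\omega$. The equations are linear in $e_\sigma$, with continuous coefficients, so we may pass to the limit in their integral form. The limit $(h,p)$ takes values in $[h_-,h_+]\times\Delta$ and solves

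$$\dot p=L(h)(\omega-p),\qquad\dot h=-\lambda_\omega+\kappa L(h)\sum_{i,j}p_i\hat w_{ij}\omega_j+u(h,v).\tag{7.10}$$

*Step 5: climbing.* We claim that

$$h(t_k)\ge H_k\quad\Longrightarrow\quad h(t_{k+1})\ge H_{k+1}.\tag{7.11}$$

Let $h(t_k)\ge H_k$. Since $\dot h\ge-\bar\lambda$, we have $h\ge\min Q_k$ on $[t_k,t_{k+1}]$. If $h$ exceeds $\max Q_k$ somewhere on this interval, the same bound on $\dot h$ gives $h(t_{k+1})\ge H_{k+1}$. Otherwise $L(h)\ge S_k$ throughout the interval. Then Lemma 7.6, (7.10) and $u\ge0$ give $h(t_{k+1})-h(t_k)\ge H_{k+1}-H_k$. This proves (7.11).

For a forward ladder choose $h_-=H_0$. Then $h(t_k)\ge H_k\to+\infty$, contrary to $h\le h_+$.

For a backward ladder choose $h_-$ so negative that $h_+<H_0$, and then $k<0$ with $H_k\le h_-$. Since $h(t_k)\ge H_k$, repeated use of (7.11) gives $h(t_0)\ge H_0>h_+$, again a contradiction. ∎

### 7.4. The propositions

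*Proof of Proposition 5.1.* (1) By Lemma 7.1(1), every limit signal satisfies $A_\omega(s,t)\le c-\varepsilon(t-s)$. Hence $\Lambda\le-\varepsilon$.

(2) Let $\lambda_*:=\min_i|\lambda_i|$, and let $\bar\mu\ge1$ bound all the $\mu_{ij}$. Fix $t$, and integrate $r\mapsto e^{\Phi_\sigma(r,t)}$ over the part in $[0,t]$ of the holding interval that starts at $\tau_i$.

- If the active rate is negative, the integral is at most $e^{\Phi_\sigma(\tau_i,t)}/\lambda_*$.
- If it is positive and $i<\mathrm N_\sigma(0,t)$, the integral is at most $\bar\mu\,e^{\Phi_\sigma(\tau_{i+1},t)}/\lambda_*$.
- If it is positive and $i=\mathrm N_\sigma(0,t)$, the integral is at most $1/\lambda_*$.

By (5.1) and (5.2),

$$\int_0^te^{\Phi_\sigma(r,t)}dr\le M:=\frac{1+(1+\bar\mu)e^cc_2}{\lambda_*}.$$

For $s\le r\le t$, additivity and (5.1) give $\Phi_\sigma(s,t)\le c+\Phi_\sigma(r,t)$. Hence $(t-s)e^{\Phi_\sigma(s,t)}\le e^cM$. With $T:=e^{c+1}M$ we get $\Phi_\sigma(s,s+T)\le-1$ for all $s$. Cutting $[s,t]$ into pieces of length $T$ and a remainder gives $\Phi_\sigma(s,t)\le c+1-(t-s)/T$. ∎

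*Proof of Proposition 3.6.* Let $\sigma_n(s_n+\cdot)\rightharpoonup\omega\in\Omega^+\cup\Omega^-$. Along a subsequence, $s_n\to s\in[0,+\infty]$.

If $s=+\infty$, then also $\tilde\sigma_n(s_n+\cdot)\rightharpoonup\omega$. By Lemma 7.1(1), $A_\omega(r,t)\le c-\varepsilon(t-r)$ for all $r<t$ in the domain of $\omega$.

If $s<+\infty$, then $\omega\in\Omega^+$. For $T_k>s$ the same lemma gives

$$A_\omega(0,T_k-s)\le\liminf_n\Phi_{\sigma_n}(s_n,T_k)\le-\varepsilon T_k+\bar\lambda s,$$

because $\Phi_{\sigma_n}(0,s_n)\ge-\bar\lambda s_n$. In both cases the lower limit in the definition of $\Lambda$ is at most $-\varepsilon$. ∎

*Proof of Proposition 5.3.* By hypothesis there is $c_0>0$ with $w_{ij}+w_{ji}\ge c_0$ for all $i\ne j$. Any $N$ consecutive switches revisit some mode. By the triangle inequality their weights $w$ sum to at least $c_0$, and so do their weights $\ln\mu$.

(1) Either hypothesis gives $\Phi_\sigma\le c$. Hence $c_0\lfloor\mathrm N_\sigma(s,t)/N\rfloor\le c+\bar\lambda(t-s)$, which is an affine bound on $\mathrm N_\sigma(s,t)$.

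(2) Take $\mathcal S'=\{\sigma\}$, so that $\sigma\in\Omega^+$. For every $s\ge0$ and $t>s$,
$$A_\sigma(s,t)\ge c_0\bigl\lfloor(\mathrm N_\sigma(s,t)-1)/N\bigr\rfloor-\bar\lambda(t-s).$$
Thus $A_\sigma(s,t)/t\to+\infty$ for every $s$. So $\Lambda_0=+\infty$, and Theorem 3.2(2) applies. ∎
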